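# A short proof of consistency for sieve deconvolution estimators of mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee et al. (2013) proved strong consistency of two sieve maximum likelihood estimators of a distribution observed with additive error of known density. The distribution mixes finitely many atoms, at known locations, with a bounded and compactly supported density. We give a short, self-contained proof of their two theorems. The inequality $\log x\le x-1$ replaces the log-likelihood by a bounded statistic that is linear in the mixing weights, and Hoeffding's inequality at the vertices of a box controls this statistic. We keep the original conditions on the bins, the bin probabilities and the penalty. The moment, variance and identifiability conditions are replaced by one positivity condition, which they imply, and the convergence obtained is uniform. A separate argument removes the requirement that the number of bins be of smaller order than the sample size.

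**AMS 2000 subject classifications:** Primary 62G20; secondary 62G05.

**Keywords and phrases:** Consistency, deconvolution, maximum likelihood, mixture distribution, penalization, sieve method.

## Contents

1. Introduction
2. Model and estimators
3. Consistency of the estimators
4. Proofs

## 1. Introduction

The effect of a mutation on the fitness of a virus may be exactly zero or may vary continuously, and it can be measured only with error. This application led Lee et al. (2013) to study deconvolution for distributions with both atoms and a continuous component. They place the continuous component on a lattice and maximize the likelihood, with or without a roughness penalty. Their Theorems 1 and 2 state that the resulting distribution estimators converge with probability 1. Our purpose is to prove these theorems by an elementary argument.

Two features of the problem have to be handled:

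1. the sieve changes with the sample size, and in general does not contain the true distribution;
2. the error density need not be continuous or bounded.

Earlier consistency proofs for mixture likelihoods are of two main kinds. The first follows Wald (1949) and covers a compact parameter space by neighbourhoods on which the likelihood is small. It includes Kiefer and Wolfowitz (1956) and Pfanzagl (1988), who used concavity to avoid integrability conditions. Short versions are given by Chafaï and Concordet (2007) and Chen (2017). These proofs concern a fixed model containing the truth, and need at least semicontinuity in the parameter, so they do not apply as they stand.

The second kind measures the size of the model, through covers of a sieve (Geman and Hwang, 1982) or through entropy conditions (van de Geer, 1993, who also exploits convexity). Closest to our argument are Rakhlin et al. (2005) and Dalalyan and Sebbar (2018). For densities with bounded ratios, they reach a process linear in the mixing weights by symmetrization and the contraction principle. The original proofs of Lee et al. (2013) are in an online supplement, which we have not been able to consult and do not use. Their hypotheses include Bernstein-type moment bounds and a lower bound on the variance of the log-likelihood.

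Our proof never estimates the fluctuations of the log-likelihood. It rests on three steps: *flattening*, *linearization* and *counting vertices*. We first add a small flat component to the discretized true distribution, which makes the likelihood ratios bounded. We then multiply the ratio by a test function close to 1 and apply $\log x\le x-1$. What remains is linear in the weights. The weights lie in a box, so it suffices to control the vertices. No covering numbers, symmetrization or moment calculations are needed, and one argument handles both estimators.

Each ingredient has a history. Comparison with a convex combination involving the truth is the idea of Pfanzagl (1988). Adding a density to keep ratios bounded is a familiar device; see Chiu Chong et al. (2024) and Compton et al. (2026). The linearization is an empirical form of the variational bound for Kullback–Leibler divergence (Donsker and Varadhan, 1975; Nguyen et al., 2010). The union bound over vertices is the one behind the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Appendix A.6). Compact support was used to weaken conditions on the error characteristic function by Meister (2007). Our contribution is the way these are combined.

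Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 contains all the proofs.

## 2. Model and estimators

### 2.1. Model

Let $Y_1,Y_2,\dots$ be independent copies of $Y=X+Z$, where $X$ and $Z$ are independent and $Z$ has a known Borel density $f_Z:\mathbb R\to[0,\infty)$. The distribution function of $X$ is

$$
F_X(x)=\sum_{l=1}^{\nu}\pi_l I(a_l\le x)+\pi_{\nu+1}P(X_c\le x). \tag{2.1}
$$

Here $\nu\ge0$ and $a_1<\dots<a_\nu$ are known. The probability vector $\boldsymbol\pi=(\pi_1,\dots,\pi_{\nu+1})$ and the density $f_c$ of $X_c$ are unknown. We write $f_Y$ for the density of $Y$.

### 2.2. The standard sieve estimator

Take lattice points $x_1<\dots<x_r$ with spacing $h$, and bins $A_j=[x_j-h/2,\,x_j+h/2)$. The lattice is nonrandom and depends on the sample size $n$. The law of $X_c$ is approximated by a probability vector $\boldsymbol\theta=(\theta_1,\dots,\theta_r)$ on the lattice, giving the log-likelihood

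$$
\ell(\boldsymbol\pi,\boldsymbol\theta)=\sum_{i=1}^n\log\Big\{\sum_{l=1}^{\nu}\pi_lf_Z(Y_i-a_l)+\pi_{\nu+1}\sum_{j=1}^r\theta_jf_Z(Y_i-x_j)\Big\}.
$$

The standard sieve estimator $(\hat{\boldsymbol\pi}^{SS},\hat{\boldsymbol\theta}^{SS})$ is any maximizer of $\ell$ over pairs of probability vectors satisfying constraint (R4) below. We call such pairs admissible. An estimator $(\hat{\boldsymbol\pi},\hat{\boldsymbol\theta})$ yields

$$
\hat F_X(x)=\sum_{l=1}^{\nu}\hat\pi_lI(a_l\le x)+\hat\pi_{\nu+1}\sum_{j=1}^r\hat\theta_jI(x_j\le x). \tag{2.2}
$$

### 2.3. The penalized sieve estimator

Given a roughness penalty $J$ and a parameter $\lambda\ge0$, the penalized sieve estimator is any maximizer of $\ell(\boldsymbol\pi,\boldsymbol\theta)-\lambda J(\boldsymbol\theta)$ over admissible pairs. Its hybrid version fixes $\boldsymbol\pi=\hat{\boldsymbol\pi}^{SS}$ and maximizes over $\boldsymbol\theta$ only. The penalty used by Lee et al. (2013) is $J(\boldsymbol\theta)=\sum_{j=2}^r(\theta_j-\theta_{j-1})^2$, which lies between 0 and 2.

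## 3. Consistency of the estimators

We keep four conditions of Lee et al. (2013), with their labels.

- **(R1)** $f_c$ vanishes outside $[a,b]$, and $f_c\le C$.
- **(R2)** The histogram for $f_c$ is built in a fixed bounded interval $[a^*,b^*]\supset[a,b]$. That is, the bins lie in $[a^*,b^*]$, so that $rh\le b^*-a^*$, and $P(X_c\notin\bigcup_jA_j)\to0$.
- **(R4)** The maximization is subject to $\theta_j\le C_1h$ for all $j$, where $C_1\ge C$ is a constant.
- **(R5)** $r\to\infty$ and $r=o(n)$.

The last clause of (R2) spells out that the histogram reaches the support of $f_c$. It holds if the bins cover $[a,b]$, and also if they leave a length $O(h)$ of $[a^*,b^*]$ uncovered. The definition of the estimators presupposes that some $\boldsymbol\theta$ satisfies (R4), which means that $C_1rh\ge1$.

Let $[c,d]$ be the smallest interval containing $[a^*,b^*]$ and the atoms. Our only condition on the error density is the following.

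- **(R3′)** For each $x\in[c,d]$, we have $f_Z(Y-x)>0$ with probability 1.

This holds whenever $f_Z$ is everywhere positive. It also follows from the original condition (R3). Among other things, (R3) requires $\log g(Y)$ and $\log f_Z(Y-x_0)$ to have finite moments, for some $x_0\in[c,d]$, where

$$
g(y)=\sup_{c\le u_1,u_2\le d}\frac{f_Z(y-u_1)}{f_Z(y-u_2)}.
$$

With probability 1, therefore, $f_Z(Y-x_0)>0$ and $g(Y)<\infty$, and these force $f_Z(Y-x)>0$ throughout $[c,d]$. We do not need the rest of (R3), or the identifiability condition (R6). The next two results thus contain Theorems 1 and 2 of Lee et al. (2013).

**Theorem 1.** *Assume (R1), (R2), (R3′), (R4) and (R5). With probability 1, the standard sieve estimator satisfies*

$$
\hat{\boldsymbol\pi}\to\boldsymbol\pi\qquad\text{and}\qquad\sup_x|\hat F_X(x)-F_X(x)|\to0. \tag{3.1}
$$

**Theorem 2.** *Assume in addition that $\lambda=o(n)$ and that $J$ is asymptotically bounded, meaning that $\sup|J(\boldsymbol\theta)|=O(1)$, with the supremum over admissible $\boldsymbol\theta$. Then (3.1) holds with probability 1 for the penalized sieve estimator and for its hybrid version.*

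The condition $r=o(n)$ enters the proof in one line. At the cost of one more paragraph, it can be dropped.

**Theorem 3.** *Theorems 1 and 2 remain true when (R5) is replaced by $r\to\infty$.*

Like the original theorems, these results concern the distribution estimator (2.2). We make no claim about density estimators, unbounded supports or data-driven choices of $r$.

## 4. Proofs

The only probability inequality needed is that of Hoeffding (1963): if $\xi_1,\dots,\xi_n$ are independent and identically distributed in $[0,M]$, then for $\delta>0$,

$$
P\Big(n^{-1}\sum_i\xi_i-E\xi_1>\delta\Big)\le\exp(-2n\delta^2/M^2).
$$

We also use the continuity of translation in $L^1$, valid for every density:

$$
\omega(\eta):=\sup_{|t|\le\eta}\|f_Z(\cdot-t)-f_Z\|_1\to0\qquad\text{as }\eta\to0.
$$

Dependence on $n$ is suppressed. Note that $h\to0$, by (R2) and $r\to\infty$.

### 4.1. Two reference points in the sieve

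Put $m=\nu+r$. List $a_1,\dots,a_\nu,x_1,\dots,x_r$ as $t_1,\dots,t_m$, and let $f_k=f_Z(\cdot-t_k)$. Represent a pair $(\boldsymbol\pi,\boldsymbol\theta)$ by its weights $w=(\pi_1,\dots,\pi_\nu,\pi_{\nu+1}\theta_1,\dots,\pi_{\nu+1}\theta_r)$, and write

$$
p_w=\sum_{k=1}^mw_kf_k,\qquad\ell(w)=\sum_{i=1}^n\log p_w(Y_i).
$$

The admissible weights form the set $W$ of probability vectors with $w_{\nu+j}\le C_1h\,(w_{\nu+1}+\dots+w_m)$ for all $j$. This set is convex. By (R3′) we may assume that every $f_k(Y_i)$ is positive, so $\ell$ is finite on $W$.

The first reference point is the flat vector $u\in W$, obtained by taking all $\pi_l=1/(\nu+1)$ and all $\theta_j=1/r$. Put $K=(\nu+1)C_1(b^*-a^*)$. Since $1\le C_1rh\le K/(\nu+1)$, the set $W$ lies in the box

$$
Q=\{w:\ 0\le w_k\le Ku_k\text{ for all }k\}.
$$

The second is the discretized truth $w^*\in W$. It is obtained from the true $\boldsymbol\pi$ and any admissible $\boldsymbol\theta^*$ with $\theta_j^*\ge P(X_c\in A_j)$ for all $j$. Such a vector exists because these probabilities are each at most $C_1h$, their sum is at most 1, and $C_1rh\ge1$. To pass from the law of $X_c$ to $\boldsymbol\theta^*$, move the mass in each bin to its centre, and reassign the mass outside the bins. Hence

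$$
\|f_Y-p_{w^*}\|_1\le\omega(h)+2P\Big(X_c\notin\bigcup_jA_j\Big)\to0. \tag{4.1}
$$

### 4.2. Linearizing the likelihood

**Lemma.** *Under the conditions of Theorem 1, suppose that $\hat w\in W$ satisfies*

$$
\ell(\hat w)\ge\max_W\ell-o(n) \tag{4.2}
$$

*with probability 1. Then, for each Borel function $\psi$ with $|\psi|\le1$, we have $\int\psi\,p_{\hat w}\to E\psi(Y)$ with probability 1.*

*Proof.* Fix $0<\epsilon\le1/2$, and define

$$
q=p_{w^*}+\epsilon^2p_u,\qquad R_w=(1+\epsilon\psi)\,\frac{p_w}{q},
$$

with $R_w=0$ where $q=0$. The function $R_w$ is linear in $w$, and $0\le R_w\le M:=2K/\epsilon^2$ for $w\in Q$. We bound the sample mean of $R_{\hat w}$ from both sides.

*Lower bound.* By convexity, $q=(1+\epsilon^2)p_v$ for some $v\in W$. Using $x-1\ge\log x$, we obtain with probability 1

$$
\begin{aligned}
\frac1n\sum_{i=1}^nR_{\hat w}(Y_i)-1
&\ge\frac1n\sum_{i=1}^n\log\{1+\epsilon\psi(Y_i)\}+\frac{\ell(\hat w)-\ell(v)}{n}-\log(1+\epsilon^2)\\
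&\ge\epsilon E\psi(Y)-2\epsilon^2-o(1).
\end{aligned} \tag{4.3}
$$

The second line uses (4.2), the strong law of large numbers, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

*Upper bound.* Let

$$
D_n=\max_{w\in Q}\Big\{\frac1n\sum_{i=1}^nR_w(Y_i)-\int R_wf_Y\Big\}.
$$

By linearity, the maximum is attained at one of the $2^m$ vertices of $Q$. Hoeffding's inequality gives, for each $\delta>0$,

$$
P(D_n>\delta)\le2^m\exp(-2n\delta^2/M^2).
$$

This is summable in $n$ because $m=o(n)$. By the Borel–Cantelli lemma,

$$
\limsup_nD_n\le0\quad\text{with probability 1.} \tag{4.4}
$$

Since $p_{w^*}\le q$, we have $R_{\hat w}\,p_{w^*}\le(1+\epsilon\psi)p_{\hat w}$. Together with (4.1) and (4.4), this gives

$$
\frac1n\sum_{i=1}^nR_{\hat w}(Y_i)
\le\int R_{\hat w}\,p_{w^*}+M\|f_Y-p_{w^*}\|_1+D_n
\le1+\epsilon\int\psi\,p_{\hat w}+o(1). \tag{4.5}
$$

Comparing (4.3) with (4.5) shows that $\liminf\int\psi\,p_{\hat w}\ge E\psi(Y)-2\epsilon$ with probability 1. Let $\epsilon\to0$ along a sequence, and apply the result to both $\psi$ and $-\psi$. ∎

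### 4.3. Proof of Theorems 1 and 2

The standard estimator maximizes $\ell$, so it satisfies (4.2). It is also a competitor in both penalized problems. The penalized and hybrid estimators therefore have log-likelihood at least $\max_W\ell-2\lambda\sup|J|$, and they too satisfy (4.2). We treat all three together.

*Weak convergence.* Let $\hat\varphi$, $\varphi_X$ and $\varphi_Z$ be the characteristic functions of $\hat F_X$, $X$ and $Z$. Apply the lemma to $\cos ty$ and $\sin ty$. With probability 1,

$$
\hat\varphi(t)\varphi_Z(t)\to\varphi_X(t)\varphi_Z(t)\qquad\text{for all rational }t.
$$

Fix an outcome in this event. The distributions $\hat F_X$ are supported in $[c,d]$, so every subsequence has a further subsequence converging weakly to a distribution $G$ on $[c,d]$. Because $\varphi_Z$ does not vanish near 0, the characteristic function of $G$ equals $\varphi_X$ at all rationals near 0. Both functions are entire, since the supports are compact, so they coincide and $G=F_X$. Thus $\hat F_X\to F_X$ weakly.

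*The atoms.* Let $U=[a_l-\eta,a_l+\eta]$ contain no other atom. By (R4), the mass that $\hat F_X$ gives to $U$ is within $C_1(2\eta+h)$ of $\hat\pi_l$. By weak convergence this mass tends to $P(X\in U)$, which is within $2C\eta$ of $\pi_l$. Letting $\eta\to0$ gives $\hat\pi_l\to\pi_l$ for $l\le\nu$, and hence $\hat{\boldsymbol\pi}\to\boldsymbol\pi$.

*Uniformity.* It follows that the first term of (2.2) converges uniformly to the first term of (2.1), and that the second terms converge at every $x\notin\{a_1,\dots,a_\nu\}$. The second terms are nondecreasing and are constant on each side of $[a^*,b^*]$, and their limit is continuous. Monotone functions that converge on a dense set to a continuous limit converge uniformly on compact intervals. This proves (3.1). ∎

### 4.4. Proof of Theorem 3

The condition $r=o(n)$ was used only to obtain (4.4), so we prove (4.4) without it.

Fix $\eta>0$, and divide $[a^*,b^*]$ into finitely many intervals of length at most $\eta$. Group the lattice indices by these intervals, and give each atom a group of its own. The number of groups is at most some $N$ that does not depend on $n$. The vectors in $Q$ that are constant on groups form a box with at most $2^N$ vertices. If $\bar D_n$ is defined like $D_n$ but over this smaller box, the argument for (4.4) gives $\limsup\bar D_n\le0$ with probability 1.

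Let $\bar w_k$ and $\bar f_k$ be the averages of the weights and of the component densities over the group containing $k$. Since $u$ is constant on groups, $\bar w$ lies in the smaller box whenever $w\in Q$. Moreover $p_{\bar w}=\sum_kw_k\bar f_k$, so

$$
|p_w-p_{\bar w}|\le Ke,\qquad\text{where } e=\sum_ku_k|f_k-\bar f_k|,\quad e\le2p_u,\quad\int e\le\omega(\eta).
$$

Put $H=2Ke/q$, with $H=0$ where $q=0$. Then $|R_w-R_{\bar w}|\le H\le2M$ for all $w\in Q$, and so

$$
D_n\le\bar D_n+\frac1n\sum_{i=1}^nH(Y_i)+\int Hf_Y.
$$

By (4.1) and $p_{w^*}\le q$, we have $\int Hf_Y\le2K\omega(\eta)+o(1)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the sample mean of $H$ obeys the same bound with probability 1. Hence $\limsup D_n\le4K\omega(\eta)$ with probability 1. Letting $\eta\to0$ along a sequence gives (4.4). ∎
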